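\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[pdfpagemode=UseNone,pdfstartview=FitH]{hyperref}
\allowdisplaybreaks[4]

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\GGG}{\mathcal{G}}
\newcommand{\LLL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\De}{D^{\mathrm{e}}}

\title{Efficiency of the conformal CUSUM procedure\\beyond the Bernoulli case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{abstract}
  This paper compares the martingale behind the conformal CUSUM procedure
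  with the likelihood ratio martingale after the changepoint.
  We extend the known bound on their ratio from Bernoulli to general distributions,
  prove a lower bound that applies to every valid method,
  and find the exact limit law of the ratio.
\end{abstract}

\section{Introduction}

The CUSUM procedure \cite{Page:1954} detects a change
from a known distribution $Q_0$ to a known distribution $Q_1$
in an optimal way \cite{Moustakides:1986}.
Its conformal version
(\cite{Volkhonskiy/etal:2017}, \cite[Chap.~8]{Vovk/etal:2022book})
controls false alarms under \emph{randomness},
i.e., for IID observations with any distribution.
How much does this protection cost when the model $(Q_0,Q_1)$ happens to be right?
Questions of this kind make up the Burnaev--Wasserman programme
\cite[Sect.~2.5]{Vovk/etal:2022book}.

Vovk, Nouretdinov, and Gammerman \cite{VNG:CUSUM} attach to each pair $(Q_0,Q_1)$
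a ``canonical asymptotically optimal'' conformal test martingale (CAO CTM).
Suppose the change follows $N_0$ observations,
and let $D_n$ be the amount by which the logarithmic growth of the CAO CTM
over the next $n$ steps falls short of that of the likelihood ratio martingale (LRM).
Their efficiency result \cite[Theorem~5]{VNG:CUSUM} is about Bernoulli distributions.
It asserts that, with probability at least $1-\epsilon$,
\begin{equation}\label{eq:VNG}
  \max_{n\le N_1}D_n
  \le
  B\left(
    \ln\frac2\epsilon
    +5\left(N_1\sqrt{\frac{\ln(4/\epsilon)}{2N_0}}+\frac{N_1(N_1+1)}{2N_0}\right)
  \right),
\end{equation}
$B$ being the absolute log odds ratio.
They ask for stronger results covering other distributions.
They also ask whether a general theorem lies behind the closeness, seen in their experiments,
of the CAO CTM and the conformal e-pseudomartingale of \cite{VNG:e-testing}.

We prove a two-sided bound of the form \eqref{eq:VNG}
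whenever the likelihood ratio has moments of orders $2+\gamma$ and $-\gamma$
under $Q_0$ for some $\gamma>0$;
these conditions are close to necessary.
Under them, the conformal and standard CUSUM procedures
raise their first post-change alarm \emph{at the same step}
with probability tending to one,
provided the logarithm of the threshold tends to infinity and is $o(\sqrt{N_0})$.
A second bound needs no moments at all.
It shows that, for every pair of equivalent distributions,
the CAO CTM follows the LRM for as long as any valid method can,
up to a logarithmic factor (among horizons $N_1\le N_0$).
On the critical scale $N_1\asymp\sqrt{N_0}$ we find the limit law of $D_{N_1}$.
There the CAO CTM is equivalent to the conformal e-pseudomartingale,
and is asymptotically the best of all e-variables,
if and only if its betting function is continuous.
The limit law also shows that the constant $5$ in \eqref{eq:VNG}
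is too small for some Bernoulli pairs, and we supply a correct one.

Rank methods of change detection have a long history
\cite{Bhattacharya/Frierson:1981,Gordon/Pollak:1995}.
The closest recent work is by Bhattacharyya and Ramdas \cite{Bhattacharyya/Ramdas:2026},
whose conformal detectors attain the minimax delay to first order
and, unlike the procedure studied here, do not need $(Q_0,Q_1)$ to be given.
Delay bounds for other conformal martingales are obtained in \cite{Ding/etal:2026,Liu/etal:2026}.
First-order optimality tolerates a shortfall of $o(n)$ after $n$ steps,
whereas we are interested in shortfalls $O(1)$ and $o(1)$.
At this accuracy we know of no earlier results for the CAO CTM other than \eqref{eq:VNG};
its counterpart for the conformal e-pseudomartingale
is \cite[Proposition~8]{VNG:e-testing}.

Section~\ref{sec:setting} gives the definitions and our main tool.
The upper bounds are stated in Sect.~\ref{sec:upper},
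the lower bound in Sect.~\ref{sec:lower},
and the limit law in Sect.~\ref{sec:limit}.
In Sect.~\ref{sec:special} we apply them to the examples of \cite{VNG:CUSUM},
and Sect.~\ref{sec:conclusion} lists what remains open.
The longer proofs are in the appendices.

\section{Conformal and likelihood ratio martingales}
\label{sec:setting}

As in \cite{VNG:CUSUM}, $Q_0\ne Q_1$ are equivalent probability measures,
so that the likelihood ratio $L:=\mathrm{d}Q_1/\mathrm{d}Q_0$ takes values in $(0,\infty)$.
Under $\P$, the observations $z_1,z_2,\dots$ are independent,
the first $N_0\ge1$ of them have distribution $Q_0$, and the rest have distribution $Q_1$.
Under $\P_0$ they are IID with distribution $Q_0$.
The corresponding expectations are $\E$ and $\E_0$;
for a function of one observation, $\E_0$ and $\E_1$ are its integrals over $Q_0$ and $Q_1$.
Set $L_k:=L(z_k)$, $\chi^2:=\E_0(L-1)^2\in(0,\infty]$, and $M:=N_0+N_1$.
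In sums, products, and maxima, $k$ runs over $N_0+1,\dots,M$.
On the first $M$ observations, $\mathrm{d}\P/\mathrm{d}\P_0=\prod_kL_k$.

For $l>0$ let
\begin{gather*}
  a(l):=Q_0(L>l),
  \qquad
  b(l):=Q_1(L>l),\\
  \hat a_k(l):=\frac1k\left|\{i\le k:L_i>l\}\right|,
  \qquad
  \Delta_k:=\hat a_k-a.
\end{gather*}
We have $b\ge a$ and $\int_0^\infty(b-a)\dd l=\chi^2$.
The \emph{CAO betting function} and its empirical counterpart are
\[
  f(p):=\sup\{l:a(l)\ge p\},
  \qquad
  \hat f_k(p):=\sup\{l:\hat a_k(l)\ge p\},
  \qquad
  p\in(0,1).
\]
Thus $f(p)>l$ when $p<a(l)$ and $f(p)\le l$ when $p>a(l)$, and likewise for $\hat f_k$.
In particular, $f$ maps the uniform distribution to the $Q_0$-distribution of $L$,
and $\int_0^1f=1$.
By Fubini's theorem, $\int_0^1|\hat f_k-f|\dd p=\int_0^\infty|\Delta_k|\dd l$ and
\begin{equation}\label{eq:layers}
  \int_0^1\bigl(H(\hat f_k\wedge T)-H(f)\bigr)^+\dd p
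  =
  \int_0^T\Delta_k^+\dd H
\end{equation}
for any continuous increasing $H$ on $(0,\infty)$ and any $T\in(0,\infty]$.

The conformal p-values are
\[
  p_k:=\frac{|\{i\le k:L_i>L_k\}|+\tau_k|\{i\le k:L_i=L_k\}|}{k},
\]
where the $\tau_k$ are uniform on $(0,1)$ and independent of each other and of the observations.
Under randomness the $p_k$ are independent and uniform \cite[Theorem~11.1]{Vovk/etal:2022book}.
The LRM is $L_1\cdots L_n$, the CAO CTM is $f(p_1)\cdots f(p_n)$, and we study
\[
  X_k:=\ln\frac{L_k}{f(p_k)},
  \qquad
  D_n:=X_{N_0+1}+\dots+X_{N_0+n}.
\]
The CUSUM procedure based on a positive process $S$ and a threshold $c>1$
raises an alarm at step $n$ if $S_n/S_i\ge c$ for some $i<n$
that is not earlier than the previous alarm (or than $0$, if there was none).
It is \emph{standard} if $S$ is the LRM and \emph{conformal} if $S$ is the CAO CTM.

Our starting point is the identity
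\begin{equation}\label{eq:identity}
  L_k=\hat f_k(p_k),
\end{equation}
which holds because $\hat a_k(L_k)<p_k<\hat a_k(L_k-)$.
So the two martingales bet on the same p-values, one using $f$ and the other $\hat f_k$.
The function $\hat f_k$ is not known before step $k$,
but it becomes predictable if time is reversed.
Time reversal is a standard device in conformal prediction,
and it is applied to change detection in \cite{Vovk:2020}.
Let $\GGG_k$ be the $\sigma$-algebra generated by the bag (multiset) of $L_1,\dots,L_k$
and by $(L_i,\tau_i)$ for $k<i\le M$.
Then $\GGG_k\subseteq\GGG_{k-1}$, and $p_k$ is $\GGG_{k-1}$-measurable.

\begin{lemma}\label{lem:reverse}
  For each $k$, let $g_k$ be a probability density on $(0,1)$
  depending measurably on the bag of $L_1,\dots,L_k$.
  Let $\Gamma\ge0$ be $\GGG_M$-measurable.
  Then
  \[
    \E_0\Bigl(\Gamma\prod_kg_k(p_k)\Bigr)=\E_0\Gamma.
  \]
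  If $\E_0\Gamma=1$, then under the measure with $\P_0$-density $\Gamma\prod_kg_k(p_k)$
  the conditional density of $p_k$ given $\GGG_k$ is $g_k$.
  Here $\P_0$ can be replaced by any IID distribution.
\end{lemma}

\begin{proof}
  Given $\GGG_k$, the value $L_k$ is a uniform draw from the bag, and so $p_k$ is uniform.
  Conditioning on $\GGG_{N_0+1},\GGG_{N_0+2},\dots$ in turn removes the factors one at a time.
  The density restricted to $\GGG_k$ is therefore $\Gamma\prod_{k<i\le M}g_i(p_i)$,
  which gives both claims.
\end{proof}

\section{Efficiency: Finite-sample bounds}
\label{sec:upper}

Our first theorem extends \eqref{eq:VNG} to unbounded likelihood ratios.
It controls the sum of the absolute discrepancies,
and so it bounds all the $D_n$ from both sides at once.

\begin{theorem}\label{thm:moments}
  Let $q\in(1,2]$, $\gamma>0$, and
  \begin{equation}\label{eq:moments}
    K:=\E_0\bigl(L^{q+\gamma}+L^{-\gamma}\bigr)<\infty.
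  \end{equation}
  There is a constant $C$, depending only on $q$, $\gamma$, and $K$,
  such that, for all $N_0,N_1\ge1$,
  \begin{equation}\label{eq:main}
    \E\exp\Bigl(\frac1C\sum_k|X_k|\Bigr)\le\exp(r+r^q),
    \qquad\text{where }
    r:=\frac{N_1}{N_0^{1-1/q}}.
  \end{equation}
  In particular, if $q=2$ then, with probability at least $1-\epsilon$,
  \begin{equation}\label{eq:main-2}
    \max_{n\le N_1}|D_n|
    \le
    C\left(\ln\frac1\epsilon+\frac{N_1}{\sqrt{N_0}}+\frac{N_1^2}{N_0}\right).
  \end{equation}
\end{theorem}

Without moment conditions, the role of $N_1^2/N_0$ is played by
\[
  \rho=\rho(N_0,N_1):=\E_0\frac{N_1^2(L-1)^2}{N_0+N_1+N_1L}.
\]
This quantity is always finite, it is at most $\chi^2N_1^2/N_0$,
and $\rho/N_1$ is increasing in $N_1$.

\begin{theorem}\label{thm:all}
  There is an absolute constant $C$ such that,
  for every pair $(Q_0,Q_1)$ and all $N_1\le N_0$,
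  \begin{equation}\label{eq:all}
    \E\exp\Bigl(\frac1C\sum_k\min(|X_k|,1)\Bigr)
    \le
    \exp\Bigl(\rho+\sqrt{\rho\ln(eN_0)}\Bigr).
  \end{equation}
  In particular, $\max_{n\le N_1}|D_n|\to0$ in probability whenever $\rho\ln(eN_0)\to0$,
  even if the pair changes with $N_0$.
\end{theorem}

When $\ln L$ is bounded, the same method gives explicit constants.

\begin{proposition}\label{prop:bounded}
  Suppose $0<l_-\le L\le l_+<\infty$, and set $B:=\ln(l_+/l_-)$.
  Then \eqref{eq:VNG}, with $el_+-l_-$ in place of $5$,
  holds with probability at least $1-\epsilon$.
\end{proposition}

These three results are proved in Appendix~\ref{app:upper}.
The next one, proved in Appendix~\ref{app:alarm},
carries them over to alarm times.

\begin{proposition}\label{prop:alarm}
  Fix a pair with $I:=\E_1\ln L<\infty$.
  Let $N_0\to\infty$ and $c\to\infty$ in such a way that
  $\max_{n\le N_1}|D_n|\to0$ in probability for $N_1:=\lceil2(\ln c)/I\rceil$;
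  under \eqref{eq:moments} it suffices that $\ln c=o(N_0^{1-1/q})$.
  Then, with probability tending to $1$,
  the standard and conformal CUSUM procedures with threshold $c$
  raise their first alarms after step $N_0$ simultaneously.
\end{proposition}

\section{Limits to the efficiency of any valid method}
\label{sec:lower}

By an \emph{e-variable} we mean a nonnegative function $E$
of $z_1,\dots,z_M$ and $\tau_1,\dots,\tau_M$
whose expectation is at most $1$ under every IID distribution of the observations.
One example is the factor by which any positive CTM grows between steps $N_0$ and $M$.
The \emph{shortfall} of $E$ is $\ln(\prod_kL_k/E)$.
To bound it from below we use a mixture of $Q_0$ and $Q_1$ as the null hypothesis,
as is done for two-sample e-variables in \cite{Turner/etal:2024}.

\begin{theorem}\label{thm:lower}
  For every pair $(Q_0,Q_1)$, all $N_0,N_1\ge1$, and every e-variable,
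  the shortfall $D$ satisfies $\E e^{-D/2}\le e^{-\rho/8}$.
  Hence $D\ge\rho/4-2\ln(1/\epsilon)$ with probability at least $1-\epsilon$.
\end{theorem}

\begin{proof}
  Let $\mu:=N_1/(2M)$, $w:=1+\mu(L-1)$, and $A:=\E_0((L-1)^2/w)$.
  The identity $1/w=1-\mu(L-1)/w$ gives first $\E_0((L-1)/w)=-\mu A$ and then
  \[
    \E_0(1/w)=1+\mu^2A,
    \qquad
    \E_1(1/w)=1+\mu^2A-\mu A.
  \]
  Since $\Gamma:=\prod_{i\le M}w(z_i)$ is the $\P_0$-density of an IID distribution,
  $\E(e^{-D}\Gamma)=\E_0(E\Gamma)\le1$.
  By the Cauchy--Schwarz inequality,
  \[
    \bigl(\E e^{-D/2}\bigr)^2
    \le\E(1/\Gamma)
    \le\exp\bigl(A(M\mu^2-N_1\mu)\bigr)
    =\exp\left(-\frac{N_1^2A}{4M}\right).
  \]
  Finally, $N_1^2A/M\ge\rho$ because $Mw\le M+N_1L$.
  The second claim is Markov's inequality.
\end{proof}

For $N_1\le N_0$ we have
\begin{equation}\label{eq:rho-lower}
  \rho\ge\frac{N_1^2}{N_0}\,\E_0\frac{(L-1)^2}{2+L},
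\end{equation}
and so no valid method can avoid the term of order $N_1^2/N_0$ in \eqref{eq:main-2}.

\begin{corollary}\label{cor:horizon}
  Let $N_0\to\infty$ and $N^*\le N_0$; the pair may change with $N_0$.
  Suppose that some e-variables based on $N_0+N^*$ observations
  have shortfalls bounded above in probability.
  Then the CAO CTM satisfies $\max_{n\le N_1}|D_n|\to0$ in probability
  for every $N_1=o(N^*/\ln N_0)$.
  For a fixed pair satisfying \eqref{eq:moments} with $q=2$,
  this holds for every $N_1=o(N^*)$.
\end{corollary}

\begin{proof}
  Theorem~\ref{thm:lower} gives $\rho(N_0,N^*)=O(1)$.
  As $\rho(N_0,N_1)\le\rho(N_0,N^*)N_1/N^*$, the first claim follows from Theorem~\ref{thm:all}.
  For a fixed pair, \eqref{eq:rho-lower} gives $N^*=O(\sqrt{N_0})$,
  and Theorem~\ref{thm:moments} applies.
\end{proof}

\begin{remark}
  For $q=2$, the inequality \eqref{eq:main} implies both $\E_0L^2<\infty$ and $\E_0L^{-1/C}<\infty$,
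  so there is little room for weakening \eqref{eq:moments}.
  For the former, take $N_1=\lfloor\sqrt{N_0}\rfloor$;
  then $\rho$ is bounded by Theorem~\ref{thm:lower},
  and $\liminf\rho\ge\chi^2$ by Fatou's lemma.
  For the latter, take $N_0=N_1=1$.
  The event $L_1\ge L_2\ge l$ has positive probability for some $l>0$,
  and on it $p_2$ is conditionally uniform on $(1/2,1)$ or on $(0,1)$.
  So $f^{-1/C}$ must be integrable.
\end{remark}

\begin{remark}\label{rem:log}
  The order of the logarithmic factor in \eqref{eq:all} cannot be reduced.
  Take $a(l)=\min(1,(2l)^{-2})$ and $N_1=1$, so that $\rho\asymp(\ln N_0)/N_0$.
  By \eqref{eq:identity} and \eqref{eq:layers},
  \[
    \E\min(|X_M|,1)\ge\E(1-e^{-X_M})^+=\E_0(L_M-f(p_M))^+=\int_0^\infty\E_0\Delta_M^+\dd l.
  \]
  For $1\le l\le\sqrt M$ the integrand is of order $1/(l\sqrt M)$,
  as one sees by comparing the second and fourth central moments of the binomial distribution.
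  So the integral is at least of order $(\ln N_0)/\sqrt{N_0}\asymp\sqrt{\rho\ln N_0}$.
\end{remark}

\section{Efficiency: Exact asymptotics}
\label{sec:limit}

In this section we fix $t>0$ and a pair satisfying
\begin{equation}\label{eq:L21}
  \int_0^\infty\sqrt{a(l)}\dd l<\infty,
\end{equation}
and we let $N_0\to\infty$ with $N_1:=\lfloor t\sqrt{N_0}\rfloor$.
Condition \eqref{eq:L21} holds if $\E_0L^{2+\gamma}<\infty$ for some $\gamma>0$.
It implies $\chi^2<\infty$, since it makes $l\sqrt{a(l)}$ bounded.

The conformal e-pseudomartingale \cite{VNG:e-testing} has factors
$E_k:=L_k/\bar L_k$, where $\bar L_k:=(L_1+\dots+L_k)/k$.
By Lemma~\ref{lem:reverse} with $g_k=\hat f_k/\bar L_k$, the product $\prod_kE_k$ is an e-variable.
The analogue of $D_n$ is
\[
  \De_n:=\ln\bar L_{N_0+1}+\dots+\ln\bar L_{N_0+n}.
\]
Let us call a sequence of positive e-variables $E^*$, indexed by $N_0$, \emph{asymptotically best} if
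\[
  \limsup_{N_0\to\infty}\E\min(E/E^*,x)\le1
\]
for every sequence of e-variables $E$ and every $x>0$.
This is a limiting form of the numeraire property of \cite{Larsson/etal:2024}.
The competitor $E$ may use the pair and the position of the changepoint.

A \emph{gap} is a maximal open interval $(u,v)$ on which $a$ takes a constant value in $(0,1)$.
The gaps correspond to the jumps of $f$,
so there are none exactly when $f$ is continuous on $(0,1)$.
Enumerate them as $(u_j,v_j)$.
Let $\BB$ be a standard Brownian bridge, and set
\[
  \xi_s(l):=\BB(a(l))+s(b(l)-a(l)),
  \qquad
  Z:=\frac1\chi\int_0^\infty\BB(a(l))\dd l\sim N(0,1).
\]
The function $\xi_s$ is constant on the $j$th gap;
let $A_j^\pm:=\int_0^t\xi_s(l)^\pm\dd s$ for $l$ in that gap.
Given $\BB$, let all $\Pi_j^+$ and $\Pi_j^-$ be independent Poisson random variables
with means $v_jA_j^+$ and $u_jA_j^-$, respectively, and put
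\begin{equation}\label{eq:V}
  V:=\sum_j\left((\Pi_j^+-\Pi_j^-)\ln\frac{v_j}{u_j}-(v_j-u_j)(A_j^+-A_j^-)\right).
\end{equation}
The series converges absolutely a.s.,
because $\sum_j(v_j-u_j)(A_j^++A_j^-)<\infty$ a.s.\ by \eqref{eq:L21}
and $v\min(\ln(v/u),1)\le2(v-u)$.
If there are no gaps, $V=0$.

\begin{theorem}\label{thm:limit}
  Assume \eqref{eq:L21}, and let $N_1=\lfloor t\sqrt{N_0}\rfloor$ and $N_0\to\infty$.
  \begin{enumerate}
  \item[(a)]
    The pair $(\De_{N_1},D_{N_1}-\De_{N_1})$ converges in distribution
    to $(\chi tZ+\chi^2t^2/2,V)$.
  \item[(b)]
    If $f$ is continuous, $\max_{n\le N_1}|D_n-\De_n|\to0$ in probability.
  \item[(c)]
    The e-variables $\prod_kE_k$ are asymptotically best.
    The e-variables $\prod_kf(p_k)$ are asymptotically best if and only if $f$ is continuous.
  \end{enumerate}
\end{theorem}

\noindent
The proof is in Appendix~\ref{app:limit}.
The theorem splits the shortfall of the CAO CTM into two parts.
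The Gaussian part is the cost of being valid under randomness.
The part $V$ comes from p-values that fall on the wrong side of a jump of $f$.

\section{Gaussian and Bernoulli cases}
\label{sec:special}

For the changes $N(0,1)\to N(\mu,1)$ and $N(0,1)\to N(0,\sigma^2)$ with $\sigma^2<2$,
condition \eqref{eq:moments} holds with $q=2$, and $f$ is continuous.
So \eqref{eq:main-2} applies, the CAO CTM is asymptotically best,
and its shortfall after $t\sqrt{N_0}$ steps is asymptotically $N(\chi^2t^2/2,\chi^2t^2)$, where
\[
  \chi^2=e^{\mu^2}-1
  \qquad\text{and}\qquad
  \chi^2=\frac{1}{\sigma\sqrt{2-\sigma^2}}-1,
\]
respectively.

For $\sigma^2\ge2$ the critical exponent $1/2$ is replaced by $1/\sigma^2$.
Let $N_1=\lfloor N_0^x\rfloor$ with $x\in(0,1]$.
Condition \eqref{eq:moments} holds, with a small $\gamma$,
for each $q\in(1,\sigma^2/(\sigma^2-1))$.
Therefore $\max_{n\le N_1}|D_n|\to0$ in probability if $x<1/\sigma^2$.
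On the other hand, $\rho\ge N_1Q_1(L>2N_0/N_1)/8$ (see \eqref{eq:kappa} below),
and $Q_1(L>l)=l^{-1/(\sigma^2-1)+o(1)}$ as $l\to\infty$.
So if $x>1/\sigma^2$, then $\rho\to\infty$,
and the shortfall of every sequence of e-variables tends to infinity in probability.

Now consider Bernoulli distributions with parameters $\theta_0$ and $\theta_1$.
For $(\theta_0,\theta_1)=(0.5,0.6)$, the main example in \cite{VNG:CUSUM},
Proposition~\ref{prop:bounded} lowers the constant $5$ in \eqref{eq:VNG} to $2.47$.
For $(0.1,0.9)$, however, \eqref{eq:VNG} fails.
Here the only gap is $(1/9,9)$, and $b-a=0.8$ on it.
By Theorem~\ref{thm:limit}(a), $D_{N_1}$ converges in distribution to $B(\Pi^+-\Pi^-)$.
As $t\to\infty$, we have $A^+/t^2\to0.4$ while $A^-$ stays bounded,
and so $(\Pi^+-\Pi^-)/t^2\to3.6$ in probability.
For fixed $\epsilon$, the limit of the right-hand side of \eqref{eq:VNG} is $B(2.5t^2+O(t))$.
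Taking first $t$ and then $N_0$ large,
we see that \eqref{eq:VNG} is violated with probability arbitrarily close to $1$.
The reason is that, when $\theta_1>\theta_0$ and the frequency of $1$s is $\hat\theta>\theta_0$,
a post-change step has $L_k\ne f(p_k)$ with probability about
$(\theta_1/\hat\theta)(\hat\theta-\theta_0)$.
The first factor is missing in \cite[Appendix~A]{VNG:CUSUM}.
The qualitative conclusion drawn there is unaffected.

\section{Conclusion}
\label{sec:conclusion}

Under mild moment conditions, conformal CUSUM reproduces standard CUSUM
for $o(\sqrt{N_0})$ steps after the changepoint,
and on the scale $\sqrt{N_0}$ every valid method starts to lose evidence.
The following questions are not settled here.
\begin{itemize}
\item
  Remark~\ref{rem:log} concerns the sum of absolute discrepancies.
  Can cancellation between the $X_k$ reduce the factor $\ln N_0$ in Corollary~\ref{cor:horizon}?
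\item
  When $f$ has jumps, how much of the loss $V$ can be avoided by another CTM?
\item
  Theorem~\ref{thm:limit} is about a fixed pair and $N_1\asymp\sqrt{N_0}$.
  The experiments in \cite{VNG:CUSUM} suggest a similar result
  for $N_1\asymp N_0$ and $Q_1$ approaching $Q_0$.
\item
  We have not tried to make the constants in Theorems~\ref{thm:moments} and~\ref{thm:all} small.
\end{itemize}

\appendix
\section{An exponential inequality}
\label{app:inequality}

In the appendices we write $m:=N_0$, $N:=N_1$, and $\lambda:=N/m$.
Let $\ell:\R\to[0,\infty)$ be continuous,
let $H:(0,\infty)\to\R$ be continuous and strictly increasing with $H(1)=0$,
and suppose that
\begin{equation}\label{eq:pair}
  xe^{\ell(\ln(x/y))}-y\le(H(x)-H(y))^+
  \qquad\text{for all }x,y>0.
\end{equation}
For a truncation level $T\in[1,\infty)$ define
\begin{gather*}
  X'_k:=\ln\frac{L_k\wedge T}{f(p_k)},
  \qquad
  W:=\sum_k\int_0^T\Delta_k^+\dd H,
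  \qquad
  Y:=H(L\wedge T),\\
  G(y):=\E_0\bigl((1+\lambda L)\one_{|Y|\ge y}\bigr),
  \qquad
  \nu:=\E_0\bigl((1+\lambda L)Y^2\bigr)=\int_0^\infty2yG(y)\dd y.
\end{gather*}
We assume $\nu<\infty$.
Since $\Delta_k^+\le1-a$, we have $W\le N(H(T)-\E_0Y)<\infty$.

\begin{lemma}\label{lem:exp}
  We have
  \begin{equation}\label{eq:exp-1}
    \E\exp\Bigl(\sum_k\ell(X'_k)-W\Bigr)\le\exp\bigl(M\,\E_0(L/T-1)^+\bigr).
  \end{equation}
  If $N\le m$, $\theta\in(0,1]$, and $\theta\lambda(H(T)-\E_0Y)\le1$, then
  \begin{multline}\label{eq:exp-2}
    \ln\E\exp\Bigl(\frac\theta2\sum_k\ell(X'_k)\Bigr)
    \le
    m\,\E_0(L/T-1)^+
    +m\lambda^2\bigl(\E_0((L-1)Y)+\nu\bigr)\\
    +N\int_0^\infty\min\bigl(\sqrt{G/m},G\bigr)\dd y.
  \end{multline}
\end{lemma}

\begin{proof}
  Let $\Phi_k(p)$ be the value of $xe^{\ell(\ln(x/y))}$
  at $x=\hat f_k(p)\wedge T$ and $y=f(p)$.
  By \eqref{eq:pair} and \eqref{eq:layers},
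  $\int_0^1\Phi_k\le1+\int_0^T\Delta_k^+\dd H$, and so $\prod_k\int_0^1\Phi_k\le e^W$.
  By \eqref{eq:identity}, $L_ke^{\ell(X'_k)}=\max(1,L_k/T)\Phi_k(p_k)$.
  The random variable $\Gamma:=\prod_{i\le M}\max(1,L_i/T)$ is $\GGG_M$-measurable.
  Passing from $\P$ to $\P_0$ and using Lemma~\ref{lem:reverse},
  we bound the left-hand side of \eqref{eq:exp-1} by
  \[
    \E_0\Bigl(\Gamma\prod_k\frac{\Phi_k(p_k)}{\int_0^1\Phi_k}\Bigr)
    =\E_0\Gamma
    =\bigl(1+\E_0(L/T-1)^+\bigr)^M.
  \]
  This proves \eqref{eq:exp-1}.

  Next we bound $\E W$.
  We have $0\le\E\hat a_k-a\le\lambda(b-a)$ and
  \[
    \int_0^T(b-a)\dd H=\E_1Y-\E_0Y=\E_0((L-1)Y).
  \]
  Put $Y_i:=H(L_i\wedge T)$, and let $l<T$ and $y:=H(l)$.
  If $y>0$, then $\hat a_k(l)$ is the average of the independent indicators $\one_{Y_i>y}$, $i\le k$.
  If $y<0$, then $1-\hat a_k(l)$ is the average of the indicators $\one_{Y_i\le y}$.
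  In both cases the average has mean at most $G(|y|)$ and variance at most $G(|y|)/m$.
  The positive and negative parts of its deviation from the mean have equal expectations,
  which are at most $\min(\sqrt{G(|y|)/m},G(|y|))$.
  Therefore
  \begin{equation}\label{eq:EW}
    \E W\le m\lambda^2\,\E_0((L-1)Y)+2N\int_0^\infty\min\bigl(\sqrt{G/m},G\bigr)\dd y.
  \end{equation}

  For the fluctuations of $W$ we use Yurinskii's martingale method \cite{Yurinskii:1974}.
  The substitution $y=H(l)$ shows that $W$ is increasing and $\lambda$-Lipschitz
  in each of the independent variables $Y_1,\dots,Y_M$.
  Let $d_i$ be the increments of the martingale $\E(W\mid Y_1,\dots,Y_i)$.
  Given $Y_1,\dots,Y_{i-1}$, the increment $d_i$ is a centred, increasing,
  $\lambda$-Lipschitz function of $Y_i$.
  Hence its conditional variance is at most $\lambda^2\E Y_i^2$, and
  \[
    \theta d_i\le\theta\lambda(H(T)-\E Y_i)\le\theta\lambda(H(T)-\E_0Y)\le1.
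  \]
  Since $e^x\le1+x+x^2$ for $x\le1$ and $\sum_{i\le M}\E Y_i^2=m\nu$, we obtain
  \begin{equation}\label{eq:mgf-W}
    \ln\E e^{\theta W}\le\theta\,\E W+\theta^2m\lambda^2\nu.
  \end{equation}
  By the Cauchy--Schwarz and Jensen inequalities,
  \[
    \E\exp\Bigl(\frac\theta2\sum_k\ell(X'_k)\Bigr)
    \le
    \Bigl(\E\exp\Bigl(\sum_k\ell(X'_k)-W\Bigr)\Bigr)^{\theta/2}
    \bigl(\E e^{\theta W}\bigr)^{1/2}.
  \]
  Now \eqref{eq:exp-2} follows from \eqref{eq:exp-1}, \eqref{eq:EW}, \eqref{eq:mgf-W}, and $M\le2m$.
\end{proof}

\section{Proofs of the finite-sample bounds}
\label{app:upper}

Below, $C$ may change from line to line
and depends only on the parameters allowed in the theorem being proved.
By Jensen's inequality, it is enough to prove \eqref{eq:main} and \eqref{eq:all}
with an extra factor $C$ in the exponent on the right.

\begin{proof}[Proof of Theorem~\ref{thm:moments}]
  First let $N>m$, so that $N\le r^q$.
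  Under $\P_0$, each of the sequences $(L_k)$ and $(f(p_k))$ is IID with the distribution of $L$.
  For $\delta:=\gamma(q-1)/q$, H\"older's inequality gives
  \[
    \E e^{\delta\sum_k|X_k|}
    \le
    \bigl(\E_0(L^qe^{\delta q|\ln L|})\bigr)^{N/q}
    \bigl(\E_0e^{\gamma|\ln L|}\bigr)^{N(q-1)/q}
    \le K^N,
  \]
  which suffices.

  From now on $\lambda\le1$; note that $r^q=m\lambda^q$.
  Set
  \begin{gather*}
    q':=q+\frac\gamma2,
    \qquad
    \beta:=\frac{\gamma}{2q'}\in(0,1),
    \qquad
    \alpha:=1+\beta,
    \qquad
    s:=\frac{\beta^2}{1+2\beta},\\
    \ell(x):=\max(-x,sx),
    \qquad
    H(x):=\frac4\beta(x^\alpha-x^{-\beta}),
    \qquad
    T:=\lambda^{-1/\alpha}.
  \end{gather*}
  We check \eqref{eq:pair}.
  Its left-hand side is $0$ for $x\le y$ and $x^{1+s}y^{-s}-y$ for $x>y$.
  If $y<x\le2y$, the latter equals $(1+s)\int_y^x(u/y)^s\dd u\le4(x-y)$, whereas $H'\ge4$.
  If $x>2y$, we use $(1+s)/\alpha+s/\beta=1$ and $1-2^{-\beta}\ge\beta/2$ to get
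  \[
    x^{1+s}y^{-s}
    \le x^\alpha+y^{-\beta}
    \le\frac4\beta(1-2^{-\beta})(x^\alpha+y^{-\beta})
    \le H(x)-H(y).
  \]

  Let $A:=L^\alpha+L^{-\beta}$.
  As $\alpha q'=q+\gamma$, $\beta q'\le\gamma$, and $2\beta\le\gamma$,
  we have $\E_0A^{q'}\le C$ and $\E_0L^{-2\beta}\le C$.
  On $\{L<1\}$ we have $|Y|\le CL^{-\beta}$.
  On $\{L\ge1\}$ we have $L\le A$ and $0\le Y\le C\min(A,1/\lambda)$,
  whence $(1+\lambda L)Y\le CA$ and $Y\le CA^{q-1}\lambda^{q-2}$.
  It follows that
  \[
    \E_0((L-1)Y)+\nu\le C\lambda^{q-2},
    \qquad
    \E_0\bigl((1+\lambda L)|Y|^{q'}\bigr)\le C.
  \]
  The second bound gives $G(y)\le C\min(1,y^{-q'})$.
  A minimum is at most any weighted geometric mean, and so
  \[
    N\int_0^\infty\min\bigl(\sqrt{G/m},G\bigr)\dd y
    \le
    \frac{N}{m^{1-1/q}}\int_0^\infty G^{1/q}\dd y
    \le Cr.
  \]
  Also, $\E_0(L/T-1)^+\le\E_0(L/T)^{\alpha q}\le C\lambda^q$
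  and $\lambda(H(T)-\E_0Y)\le C$.
  Thus Lemma~\ref{lem:exp} applies with $\theta=1/C$.
  As $\ell(x)\ge s|x|$, it gives
  \[
    \ln\E\exp\Bigl(\frac1C\sum_k|X'_k|\Bigr)\le C(r+r^q).
  \]

  It remains to undo the truncation.
  We have $|X_k|\le|X'_k|+R_k$, where the $R_k:=(\ln(L_k/T))^+$ are IID and
  \[
    \E e^{(q-1)R_k}-1
    \le\E_0\bigl(L(L/T)^{\alpha(q-1)}\one_{L>T}\bigr)
    \le\lambda^{q-1}\E_0A^q.
  \]
  So $\ln\E\exp((q-1)\sum_kR_k)\le CN\lambda^{q-1}=Cr^q$.
  The Cauchy--Schwarz inequality now gives \eqref{eq:main},
  and Markov's inequality gives \eqref{eq:main-2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
  Take
  \[
    \ell(x):=\ln(1+|1-e^{-x}|),
    \qquad
    H(x):=2(x-1),
    \qquad
    T:=2/\lambda,
    \qquad
    \theta:=1/4.
  \]
  Then \eqref{eq:pair} holds with equality,
  $\ell(x)\ge\frac13\min(|x|,1)$, and $H(T)-\E_0Y\le4/\lambda$.
  Let
  \[
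    \kappa:=\E_0\bigl((L-1)^2\one_{L\le T}+LT\one_{L>T}\bigr).
  \]
  On $\{L\le T\}$ we have $1+\lambda+\lambda L\le4$.
  On $\{L>T\}$ we have $1+\lambda+\lambda L\le2\lambda L$ and $L-1\ge L/2$.
  Therefore
  \begin{equation}\label{eq:kappa}
    \rho=m\lambda^2\,\E_0\frac{(L-1)^2}{1+\lambda+\lambda L}
    \ge\frac{m\lambda^2\kappa}{16}
    \ge\frac N8\,Q_1(L>T).
  \end{equation}
  Considering the same two events, we find
  \[
    \E_0(L/T-1)^+\le\lambda^2\kappa/4,
    \qquad
    \E_0((L-1)Y)\le2\kappa,
    \qquad
    \nu\le12\kappa.
  \]
  So the first two terms on the right of \eqref{eq:exp-2} are at most $C\rho$.
  Split the integral in the third term at $\sqrt\nu$ and $\sqrt{m\nu}$.
  On the first piece use $G\le2$,
  on the second apply the Cauchy--Schwarz inequality to $\sqrt{yG}\cdot y^{-1/2}$,
  and on the third use $G\le yG/\sqrt{m\nu}$.
  This gives
  \[
    N\int_0^\infty\min\bigl(\sqrt{G/m},G\bigr)\dd y
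    \le
    N\sqrt{\frac\nu m}\left(\sqrt2+\frac{\sqrt{\ln m}}2+\frac12\right)
    \le C\sqrt{\rho\ln(em)}.
  \]
  Finally, $\min(|X_k|,1)\le3\ell(X'_k)+\one_{L_k>T}$, and by \eqref{eq:kappa},
  \[
    \ln\E\exp\Bigl(\sum_k\one_{L_k>T}\Bigr)\le(e-1)NQ_1(L>T)\le C\rho.
  \]
  The Cauchy--Schwarz inequality yields \eqref{eq:all}.
  If $\rho\ln(em)\to0$, then $\sum_k\min(|X_k|,1)\to0$ in probability,
  and this sum equals $\sum_k|X_k|$ whenever it is less than $1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bounded}]
  Let $h:=(e-1)/(1-e^{-B})$, and take
  \[
    \ell(x):=\ln\bigl(1+h(1-e^{-x})^+\bigr),
    \qquad
    H(x):=(1+h)(x-1),
    \qquad
    T:=l_+.
  \]
  Then \eqref{eq:pair} holds and $X'_k=X_k\le B$.
  Since $\ell$ is concave on $[0,B]$ with $\ell(0)=0$ and $\ell(B)=1$, we have $X_k^+\le B\ell(X_k)$.
  By \eqref{eq:exp-1}, $\max_{n\le N}D_n\le B(\ln(2/\epsilon)+W)$
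  with probability at least $1-\epsilon/2$.
  As $\Delta_k$ vanishes outside $[l_-,l_+]$ and $(1+h)(l_+-l_-)=el_+-l_-$,
  \[
    W\le(el_+-l_-)\sum_{n=1}^N\Bigl(\sup_l|\Delta_m(l)|+\frac nm\Bigr).
  \]
  It remains to apply the Dvoretzky--Kiefer--Wolfowitz inequality
  $\P(\sup_l|\Delta_m(l)|>\delta)\le2e^{-2m\delta^2}$ \cite{Massart:1990}
  with $\delta:=\sqrt{\ln(4/\epsilon)/(2m)}$.
\end{proof}

\section{Proof of Proposition~\ref{prop:alarm}}
\label{app:alarm}

For $n\ge-m$ let $w_n:=\ln(S_{m+n}/S_m)$, where $S$ is the LRM,
and define $\bar w_n$ in the same way from the CAO CTM.
By dominated convergence (with the bound $2a$),
\[
  \E_0|L_i-f(p_i)|=\int_0^\infty\E_0|\Delta_i|\dd l\to0
  \qquad(i\to\infty).
\]
Hence $X_i\to0$ in $\P_0$-probability.
Together with the hypothesis, this shows that, for each fixed $j$,
\[
  \eta:=\max_{-j\le n\le N}|w_n-\bar w_n|\to0
  \quad\text{in probability}.
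\]

Fix $\delta>0$.
The sequences $(w_{-n})_{0\le n\le m}$ and $(\bar w_{-n})_{0\le n\le m}$ are random walks
with the same step distribution, whose mean is $-\E_0\ln L\in(0,\infty]$.
The sequence $(w_n)_{n\ge0}$ is a random walk with mean step $I>0$.
So we can choose $j$ such that, for all large $m$, with probability at least $1-\delta$,
both $w_n$ and $\bar w_n$ are positive for all $n\in[-m,N]$ with $|n|>j$.
We work on this event.

Let $\mu\le0$ and $\bar\mu\le0$ be the minima of $w_n$ and $\bar w_n$ over $|n|\le j$.
An alarm at a step $m+n$ with $|n|\le j$
would require $w_n-\mu\ge\ln c$ or $\bar w_n-\bar\mu\ge\ln c$,
and the probability of this tends to $0$.
In the absence of such alarms, the first post-change alarms come at the smallest $n>j$
with $w_n-\mu\ge\ln c$ and with $\bar w_n-\bar\mu\ge\ln c$, respectively,
provided these $n$ are at most $N$.
They are, with probability tending to $1$, by the law of large numbers.

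If the distribution of $\ln L$ is concentrated on $d\mathbb{Z}$ for some $d>0$,
then $\eta\in d\mathbb{Z}$ a.s., and so $\P(\eta=0)\to1$.
Otherwise we use Blackwell's renewal theorem \cite[Sect.~XI.9]{Feller:1971}:
the expected number of visits to $[x-\delta,x+\delta]$
by a nonarithmetic random walk with mean step $I>0$
tends to $2\delta/I$ as $x\to\infty$.
When $2\eta\le\delta$, the two alarm times can differ only if
$|w_n-\mu-\ln c|\le\delta$ for some $n>j$.
The variable $w_j-\mu$ is independent of $(w_n-w_j)_{n>j}$,
and its distribution does not depend on $m$.
Conditioning on it, we see that the upper limit of the probability of such a visit
is at most $2\delta/I$.
In both cases the upper limit of the probability that the alarm times differ
is at most $\delta+2\delta/I$, and $\delta$ is arbitrary.

\section{Proof of Theorem~\ref{thm:limit}}
\label{app:limit}

Let $\LLL^1$ be the space of integrable functions on $(0,\infty)$, with norm $\|\cdot\|$.
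Here $o_{\P}$ and $O_{\P}$ refer to $m\to\infty$, and $m$ is so large that $0<\lambda<1$.

\paragraph{Step 1: the empirical process.}
Under \eqref{eq:L21}, $\sqrt m\Delta_m$ converges in distribution in $\LLL^1$
to $\xi_0=\BB\circ a$ \cite[Theorem~2.1]{delBarrio/etal:1999}.
Write
\[
  (m+n)\Delta_{m+n}=m\Delta_m+n(b-a)+\sum_{i=1}^n(\one_{L_{m+i}>\,\cdot}-b).
\]
The terms of the last sum are IID, centred, and integrable in $\LLL^1$, as $\E_1L<\infty$.
By the strong law of large numbers in $\LLL^1$,
the norm of the sum is $o_{\P}(\sqrt m)$ uniformly in $n\le N$.
So the $\GGG_M$-measurable function $\zeta_m:=\sqrt m\Delta_M-t(b-a)$
converges in distribution to $\xi_0$, and
\begin{equation}\label{eq:emp}
  \max_{0\le n\le N}
  \Bigl\|\sqrt m\Delta_{m+n}-\zeta_m-\frac n{\sqrt m}(b-a)\Bigr\|=o_{\P}(1).
\end{equation}
In particular, $\max_k\|\Delta_k\|=O_{\P}(m^{-1/2})$.
Since $\bar L_k-1=\int\Delta_k$,
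\begin{equation}\label{eq:De}
  \sum_k\Bigl|\ln\bar L_k-\int\Delta_k\Bigr|=o_{\P}(1),
  \qquad
  \De_N=t\int\zeta_m+\frac{\chi^2t^2}2+o_{\P}(1).
\end{equation}
Also, $\max_k\sup_l|\Delta_k(l)|\le\sup_l|\Delta_m(l)|+\lambda=o_{\P}(1)$.

\paragraph{Step 2: a change of measure.}
Let $\Lambda:=\sum_{i\le M}\ln(1+\lambda(L_i-1))$,
so that $e^\Lambda$ is the $\P_0$-density of an IID distribution.
As $\E_0L^2=\E_1L<\infty$ and $N\le t\sqrt m$,
we have $\lambda\max_{i\le M}|L_i-1|=o_{\P}(1)$.
By Taylor expansion and the law of large numbers,
the terms with $i\le m$ add up to $t\int\zeta_m-\chi^2t^2/2+o_{\P}(1)$,
and the remaining terms add up to $\chi^2t^2+o_{\P}(1)$.
Hence
\begin{equation}\label{eq:Lambda}
  \Lambda=\De_N+o_{\P}(1).
\end{equation}
Let $\P^*$ have density $e^\Lambda\prod_kE_k$ with respect to $\P_0$.
By Lemma~\ref{lem:reverse}, it is a probability measure
under which $p_k$ has conditional density $\hat f_k/\bar L_k$ given $\GGG_k$.
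Its total variation distance from $\P$ is $\E(1-e^{\Lambda-\De_N})^+\to0$.
So convergence in probability and in distribution mean the same under $\P$ and under $\P^*$.

\paragraph{Step 3: the conditional distribution of $X_k$.}
Let $\varphi:\R\to\mathbb{C}$ be bounded, continuous, and differentiable at $0$, with $\varphi(0)=0$.
Then $\psi(x):=\varphi(x)/(1-e^{-x})$, with $\psi(0):=\varphi'(0)$, is bounded and continuous.
Set $J(l):=\ln(v_j/u_j)$ on the $j$th gap and $J(l):=0$ outside the gaps, and define
\[
  \Psi(\xi):=\int_0^\infty\bigl(\psi(J(l))\xi(l)^+-\psi(-J(l))\xi(l)^-\bigr)\dd l.
\]
This functional is positively homogeneous and Lipschitz on $\LLL^1$.
We claim that
\begin{equation}\label{eq:compensator}
  \sum_k\bigl|\E^*(\varphi(X_k)\mid\GGG_k)-\Psi(\Delta_k)\bigr|=o_{\P}(1).
\end{equation}
By \eqref{eq:identity} and Fubini's theorem,
\begin{align}
  \bar L_k\,\E^*(\varphi(X_k)\mid\GGG_k)
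  &=\int_0^1(\hat f_k-f)\,\psi\Bigl(\ln\frac{\hat f_k}f\Bigr)\dd p\notag\\
  &=\int_0^\infty\int_{a(l)}^{\hat a_k(l)}
    \psi\Bigl(\ln\frac{\hat f_k(p)}{f(p)}\Bigr)\dd p\dd l,
  \label{eq:Fubini}
\end{align}
the inner integral being oriented.
Almost surely, only $l$ with $0<a(l)<1$ contribute.
For such $l$ and for $\eta>0$ let
\[
  J_\eta(l):=\ln\frac{f(a(l)-2\eta)}{f(a(l)+2\eta)},
\]
interpreted as $\infty$ if an argument of $f$ is outside $(0,1)$.
The one-sided limits of $f$ at $a(l)$ are the endpoints of the interval $\{l':a(l')=a(l)\}$.
So $J_\eta(l)\downarrow J(l)$ as $\eta\downarrow0$, unless $l$ is an endpoint of a gap.

Suppose $\sup|\Delta_k|\le\eta$ and $a(l)<p<\hat a_k(l)$.
If $J_\eta(l)<\infty$, both $f(p)$ and $\hat f_k(p)$
lie between $f(a(l)+2\eta)$ and $f(a(l)-2\eta)$.
Moreover, $f(p)\le l<\hat f_k(p)$.
If $l$ is in a gap, the last inequalities hold for all points of that gap,
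because $a$ and (a.s.)\ $\hat a_k$ are constant on it.
Hence $\ln(\hat f_k(p)/f(p))\in[J(l),J_\eta(l)]$.
In the same way, this logarithm lies in $[-J_\eta(l),-J(l)]$ when $\hat a_k(l)<p<a(l)$.
So \eqref{eq:Fubini} differs from $\Psi(\Delta_k)$ by at most $\int\omega_\eta|\Delta_k|\dd l$, where
\[
  \omega_\eta(l):=\sup_{J(l)\le x\le J_\eta(l)}\max_\pm|\psi(\pm x)-\psi(\pm J(l))|
\]
if $0<a(l)<1$ and $\omega_\eta(l):=0$ otherwise.
The functions $\omega_\eta$ are uniformly bounded and tend to $0$ almost everywhere as $\eta\to0$.
Furthermore,
\[
  \sum_k\E|\Delta_k|\le N\bigl(\sqrt{a/m}+\lambda(a+b)\bigr)\le t\sqrt a+t^2(a+b)\in\LLL^1.
\]
Thus $\E\sum_k\int\omega_\eta|\Delta_k|\dd l\to0$ as $\eta\to0$, uniformly in $m$.
For each $\eta$, we have $\sup|\Delta_k|\le\eta$ for all $k$ with probability tending to $1$.
The factor $\bar L_k$ in \eqref{eq:Fubini} changes the sum in \eqref{eq:compensator}
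by $O_{\P}(N/m)$.
This proves \eqref{eq:compensator}.

\paragraph{Step 4: proof of (a).}
We use the standard conditioning argument for characteristic functions
(cf.\ \cite{Jakubowski:1986}).
Fix $h\in\R$, take $\varphi(x):=e^{\ii hx}-1$, and put
\[
  \phi_k:=\E^*(e^{\ii hX_k}\mid\GGG_k),
  \qquad
  F(\zeta):=\exp\int_0^t\Psi(\zeta+s(b-a))\dd s.
\]
The functional $F$ is continuous on $\LLL^1$, and $|F|\le1$ since $\operatorname{Re}\Psi\le0$.
By \eqref{eq:Fubini}, $\max_k|\phi_k-1|=O_{\P}(m^{-1/2})$.
So \eqref{eq:compensator} and \eqref{eq:emp} give
\begin{equation}\label{eq:product}
  \prod_k\phi_k=F(\zeta_m)(1+o_{\P}(1)).
\end{equation}
Let $U$ be the product of $e^{\ii hX_k}/\phi_k$
over those $k$ for which $|\phi_k\cdots\phi_M|\ge|F(\zeta_m)|/2$.
This condition is $\GGG_k$-measurable,
and the $k$ satisfying it form an interval ending at $M$ (possibly empty).
Therefore $|F(\zeta_m)U|\le2$ and $\E^*(F(\zeta_m)U\mid\GGG_M)=F(\zeta_m)$.
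By \eqref{eq:product}, with probability tending to $1$ all $k$ satisfy the condition,
and $F(\zeta_m)U-e^{\ii hD_N}=o_{\P}(1)$.
By bounded convergence, for every bounded continuous $g$ on $\LLL^1$,
\begin{equation}\label{eq:cf}
  \E^*\bigl(g(\zeta_m)e^{\ii hD_N}\bigr)\to\E\bigl(g(\xi_0)F(\xi_0)\bigr).
\end{equation}
With $J_j:=\ln(v_j/u_j)$, we have $(v_j-u_j)\psi(J_j)=v_j\varphi(J_j)$
and $-(v_j-u_j)\psi(-J_j)=u_j\varphi(-J_j)$.
Hence $F(\xi_0)$ is the exponential of
\begin{multline*}
  \ii h\Bigl(\chi tZ+\frac{\chi^2t^2}2\Bigr)\\
  +\sum_j\Bigl(v_jA_j^+\varphi(J_j)+u_jA_j^-\varphi(-J_j)-\ii h(v_j-u_j)(A_j^+-A_j^-)\Bigr).
\end{multline*}
In other words, $F(\xi_0)$ is the conditional characteristic function
of $\chi tZ+\chi^2t^2/2+V$ given $\BB$, evaluated at $h$.
Now (a) follows from \eqref{eq:cf} and \eqref{eq:De}.

\paragraph{Step 5: proof of (b).}
If there are no gaps, $\Psi(\xi)=\varphi'(0)\int\xi$.
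Let $\tilde X_k$ be $X_k$ clipped to $[-1,1]$.
Applying \eqref{eq:compensator} to the clipping function and to its square,
and using \eqref{eq:De}, we get
\[
  \sum_k\bigl|\E^*(\tilde X_k\mid\GGG_k)-\ln\bar L_k\bigr|=o_{\P}(1),
  \qquad
  \sum_k\E^*(\tilde X_k^2\mid\GGG_k)=o_{\P}(1).
\]
Choose $\delta_m\to0$ such that the second sum is at most $\delta_m$ with probability tending to $1$.
Run through $k=M,M-1,\dots$ and stop just before that sum exceeds $\delta_m$.
Markov's inequality for the stopped sum of the $\tilde X_k^2$ shows that $\sum_k\tilde X_k^2=o_{\P}(1)$,
so that $\tilde X_k=X_k$ for all $k$ with probability tending to $1$.
Doob's inequality for the stopped martingale shows that
\[
  \max_{0\le n<N}
  \Bigl|\sum_{i=m+n+1}^M\bigl(\tilde X_i-\E^*(\tilde X_i\mid\GGG_i)\bigr)\Bigr|=o_{\P}(1).
\]
A sum over $m<i\le m+n$ is the difference of two such sums, and (b) follows.

\paragraph{Step 6: proof of (c).}
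For any e-variable $E$,
\[
  \frac{E}{\prod_kE_k}=\frac{Ee^\Lambda}{\prod_kL_k}\,e^{\De_N-\Lambda}.
\]
The first factor on the right has $\P$-expectation $\E_0(Ee^\Lambda)\le1$,
and the second tends to $1$ in probability by \eqref{eq:Lambda}.
So $\prod_kE_k$ is asymptotically best.
If $f$ is continuous, the same argument applies to $\prod_kf(p_k)$, by (b).

Now suppose there is a gap.
Given $\BB$, the terms $V_j$ of the series \eqref{eq:V} are independent and a.s.\ nondegenerate,
and the Poisson moment generating function gives $\E(e^{-V_j}\mid\BB)=1$.
So $V$ is not constant, and $\E e^{-V}\le1$ by Fatou's lemma.
By the strict form of Jensen's inequality, $\E e^V>1$,
and hence $\E\min(e^V,x)>1$ for some $x$.
By (a), $\prod_kE_k/\prod_kf(p_k)$ converges in distribution to $e^V$.
Therefore $\prod_kf(p_k)$ is not asymptotically best.

\end{document}
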